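# A radius update rule that makes the Steihaug–Toint method worst-case optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The trust-region method with truncated conjugate gradients is the standard matrix-free Newton method. Its standard guarantee is that of steepest descent, $O(\varepsilon^{-2})$ iterations to reach a gradient of norm $\varepsilon$. Published Newton–Krylov methods that attain the optimal $O(\varepsilon^{-3/2})$ regularise the model or alter the subproblem solver. This paper shows that it is enough to change the radius update rule.

We give a rule that reads only objective values and distances between iterates and knows no constant of the problem. The quadratic model, the ratio test and the Steihaug–Toint solver, with all of its exit tests, are left as they are. If the Hessian is $L$-Lipschitz and the initial gap is $F$, the method stops within $O(F\sqrt L\,\varepsilon^{-3/2})$ iterations plus terms of lower order, which matches the lower bound for second-order methods. With the solver's iteration limit set to order $\varepsilon^{-1/4}$, it uses $O(\varepsilon^{-7/4})$ Hessian-vector products. Neither leading term carries a logarithm or depends on the dimension. The same rule adapts to Hölder continuous and inexact Hessians.

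The absolute constants are very large. The result determines what a radius rule can achieve and is not a practical recommendation.

## 1 Introduction

A trust-region method is assembled from a model, a subproblem solver, an acceptance test and a radius update rule. Rieussec and Bastin [20] hold the first three fixed and measure what the fourth is worth, with the truncated conjugate gradients of Steihaug [23] and Toint [24] as their default solver. They find that the rule matters most when the model is exact. Yet their companion analysis [19] gives every rule it covers the same bound, $O(\varepsilon^{-2})$. This leaves open whether a radius rule, acting alone on that solver, can bring the method to the optimal order.

The target is known. For an $L$-Lipschitz Hessian and an initial gap $F$, cubic regularisation needs $O(F\sqrt L\,\varepsilon^{-3/2})$ iterations [17], and no second-order method does better [2]. The classical trust-region method can need nearly $\varepsilon^{-2}$ [3].

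When the subproblem is solved accurately, the gap has been closed in several ways. A fixed radius of order $\sqrt{\varepsilon/L}$ is optimal with exact solves [16, §8.7]. The methods of Curtis, Robinson and Samadi [6], Hamad and Hinder [10] and Sirotenko [22] reach $\varepsilon^{-3/2}$ without knowing $L$. Jiang, Marumo, Jiang and Takeda [11] show that two broad classes of conventional rules must pay for not knowing the problem constants. These upper bounds use the optimality conditions of the subproblem, exactly or approximately, and a truncated conjugate-gradient step need not satisfy them.

Matrix-free methods have therefore changed the solver. Royer, O'Neill and Wright [21] and Curtis, Robinson, Royer and Wright [5] run conjugate gradients on a shifted Hessian with modified tests. Up to logarithms, they obtain $\varepsilon^{-3/2}$ iterations and $\varepsilon^{-7/4}$ products. Curtis and Wang [7] use the Lanczos method, and Liu and Roosta [15] use MINRES with a line search. The closest of these to the present work is [5].

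This paper keeps the solver and makes three contributions. It shows that every truncated step, whatever the inertia of the model, is a gradient step with the gradient taken at a hidden point of the trust region. It shows that shrinking the radius through a sequence of scales brings the iterates to such a point whenever its gradient is small, unless negative curvature intervenes. And it shows that in the latter case two long steps recover the cost of the whole attempt. The method never forms the hidden point or estimates an eigenvalue.

Section 2 states the theorem. Section 3 analyses one truncated step and Section 4 defines the rule. Section 5 analyses one cycle of the rule, and Section 6 counts the iterations of a run. Section 7 records the limits of the result.

## 2 From the numerical study to a theorem

### 2.1 The driver and the solver

The iteration is that of [20], in exact arithmetic and with no floor or cap on the radius. Norms are Euclidean. At $x_k\in\mathbb R^n$, write $g_k=\nabla f(x_k)$ and
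$$m_k(s)=g_k^\top s+\tfrac12 s^\top H_ks .$$
The run stops if $\|g_k\|\le\varepsilon$. Otherwise the solver returns $s_k$ with $\|s_k\|\le\Delta_k$. Set
$$\mathrm{pred}_k=-m_k(s_k),\qquad \mathrm{ared}_k=f(x_k)-f(x_k+s_k),\qquad \rho_k=\mathrm{ared}_k/\mathrm{pred}_k .$$
For a fixed $\eta\in[0,1)$, the next iterate is $x_k+s_k$ if $\rho_k\ge\eta$ and $x_k$ otherwise. We write $d_k=f(x_k)-f(x_{k+1})\ge0$.

Dropping the index $k$, the solver starts from $y_0=0$, $r_0=g$, $p_0=-g$ and sets
$$\alpha_i=\frac{\|r_i\|^2}{p_i^\top Hp_i},\quad y_{i+1}=y_i+\alpha_ip_i,\quad r_{i+1}=\nabla m(y_{i+1}),\quad p_{i+1}=-r_{i+1}+\frac{\|r_{i+1}\|^2}{\|r_i\|^2}p_i .$$
It has three exits, tested in this order.

- **Boundary.** If $p_i^\top Hp_i\le0$ or $\|y_{i+1}\|\ge\Delta$, it returns the point $y_i+\tau p_i$ of norm $\Delta$ with $\tau>0$.
- **Residual.** If $\|r_{i+1}\|<\min\{\chi,\|g\|^\theta\}\|g\|$, it returns $y_{i+1}$.
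- **Limit.** If $i+1=J$, it returns $y_{i+1}$.

Here $\chi\in(0,1)$, $\theta\in(0,1]$ and $J\in\{1,2,\dots,\infty\}$. The study [20] uses the customary $\theta=\frac12$.

### 2.2 The statement

**Assumption A1.** The function $f$ is $C^2$ and $F=f(x_0)-\inf f$ is finite. The matrices $H_k$ are symmetric, and $\|H_k\|\le M$ and $\|\nabla^2f(x)\|\le M$ for all $k$ and $x$.

**Assumption A2.** There are $\delta\ge0$, $L>0$ and $\nu\in(0,1]$ such that $\|H_k-\nabla^2f(x)\|\le\delta+L\|x-x_k\|^\nu$ for all $k$ and $x$.

An exact, $L$-Lipschitz Hessian is the case $\delta=0$, $\nu=1$.

**Theorem 2.1 (The radius rule alone gives the optimal order).** *Under A1 and A2, the method with the update R-cycle of Section 4 reaches an iterate with $\|g_k\|\le\varepsilon$ within*
$$\frac{CF}{1-\eta}\left(L^{\frac1{1+\nu}}\,\varepsilon^{-\frac{2+\nu}{1+\nu}}+\Bigl(\delta+\frac M{J^2}\Bigr)\varepsilon^{-2}\right)+\widetilde O\Bigl(1+MF\varepsilon^{-\frac2{1+\theta}}\Bigr) \tag{2.1}$$
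*iterations, where $C$ is an absolute constant. The only inputs of the update are $\varepsilon$ and an arbitrary $\Delta_0>0$.*

The notation $\widetilde O$ hides a polynomial in the logarithms of the parameters, with no dependence on $n$. Inequality (6.1) gives it explicitly. For $\delta=0$, $\nu=1$, $J=\infty$, $\theta=\frac12$ and fixed $\eta$, the bound reads
$$O\bigl(F\sqrt L\,\varepsilon^{-3/2}\bigr)+\widetilde O\bigl(1+MF\varepsilon^{-4/3}\bigr).$$

## 3 What a truncated step guarantees

**The usual argument is not available.** An exact solution of the subproblem satisfies $\mathrm{pred}\ge\frac12\|\nabla m(s)\|\,\|s\|$, so a long step that gains little ends at a small gradient. Truncation destroys this property.

Take the familiar worst-case tridiagonal matrix $H$, with diagonal $(1,2,2,\dots)$ and off-diagonal entries $-1$, and let $g=e_1$. For $j<n$, induction gives
$$r_j=e_{j+1},\qquad y_j=-\sum_{l\le j}(j-l+1)e_l,\qquad m(y_j)=-j/2 .$$
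At the radius $\Delta=\|y_j\|$ the solver returns $y_j$. Its model gradient has norm $1$, while $\mathrm{pred}/\Delta\le j^{-1/2}$.

The inequality survives if the gradient is evaluated elsewhere. Let $p_j$ be the last direction the solver uses, and define
$$Y=\operatorname{conv}\{y_0,\dots,y_j\},\qquad \psi=\min_{v\in Y}\|\nabla m(v)\| .$$

**Lemma 3.1 (A truncated step is an extragradient step).** *Let $H$ be symmetric and $g\ne0$. Whichever exit is taken, the following hold.*

*(a) Every $v\in Y$ satisfies $\|v\|\le\|s\|$ and $m(s)\le m(v)\le0$.*

*(b) There are $t>0$ and $u\in Y$ such that, with $w=\nabla m(u)$,*
$$s=-tw,\qquad 2\,\mathrm{pred}\ge\|s\|^2/t=\|w\|\,\|s\|\ge\psi\|s\| .$$

*(c) Let $e$ be an eigenvector of $H$ with eigenvalue $\lambda\le0$, signed so that $e^\top g\ge0$. Then $e^\top\nabla m(v)\ge e^\top g$ for all $v\in Y$, and $e^\top s\le-t\,e^\top g$.*

*Proof.* We use the standard facts that $r_0,\dots,r_j$ are nonzero and orthogonal, that $p_0,\dots,p_j$ are $H$-conjugate, and that $r_i^\top p_i=-\|r_i\|^2$.

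Write $s=\sum_{i\le j}\tau_ip_i$, where $\tau_i=\alpha_i$ for $i<j$. At every exit, $\tau_i>0$ and $\tau_i\,p_i^\top Hp_i\le\|r_i\|^2$ for all $i\le j$. Put $\gamma_i=\tau_i\|r_i\|^2$ and $X=\sum_i\gamma_i$. The $i$-th segment lowers $m$ by $\gamma_i-\frac12\tau_i^2p_i^\top Hp_i\ge\gamma_i/2$, so $X\le2\,\mathrm{pred}$.

The recurrence for the directions gives $p_i=-\|r_i\|^2\sum_{l\le i}r_l/\|r_l\|^2$. Hence
$$s=-\sum_{l\le j}c_lr_l,\qquad c_l=\|r_l\|^{-2}\sum_{i=l}^j\gamma_i>0. \tag{3.1}$$
Each $y_i$ has the same form, with $l<i$ and smaller positive coefficients. By orthogonality, $\|y_i\|\le\|s\|$. The model is convex on the span of $p_0,\dots,p_{j-1}$, which contains $Y$, and $y_j$ minimises it there. Since $m(y_i)\le0$ and $m(s)\le m(y_j)$, part (a) follows.

Set $t=\sum_lc_l$ and $u=t^{-1}\sum_lc_ly_l$. As $\nabla m$ is affine, (3.1) reads $s=-t\nabla m(u)$. Moreover $\|s\|^2=\sum_lc_l\sum_{i\ge l}\gamma_i\le tX$. This proves (b).

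For (c), suppose that $e^\top r_l\ge0$ for all $l<i$. Then $e^\top y_i\le0$, so $e^\top r_i=e^\top g+\lambda e^\top y_i\ge e^\top g$. Induction and averaging give the first assertion, and $v=u$ gives the second. ∎

A step whose gradient is taken at a nearby point is the device of Korpelevich [13]. Here the solver produces one without being asked to.

**Lemma 3.2 (The three exits).** *Let $\|H\|\le M$. At a residual exit, $\mathrm{pred}\ge\|g\|^2/(2M)$ and $\|\nabla m(s)\|<\|g\|^{1+\theta}$. At a boundary exit, and at a limit exit with $\Delta\le J^2\psi/(4M)$,*
$$2\,\mathrm{pred}\ge\psi\Delta,\qquad 2t\,\mathrm{pred}\ge\Delta^2. \tag{3.2}$$

*Proof.* The boundary case is Lemma 3.1(b). At the other two exits, every direction has positive curvature and $\tau_i=\alpha_i$. Conjugacy gives $p_i^\top Hp_i\le r_i^\top Hr_i\le M\|r_i\|^2$, so $\gamma_i\ge\|r_i\|^2/M$. The residual case follows from $\mathrm{pred}\ge\gamma_0/2$.

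At a limit exit, $j=J-1$. Orthogonality gives $\psi^{-2}=\sum_i\|r_i\|^{-2}$, the classical relation between conjugate-gradient and minimal residuals [4, 18]. By the Cauchy–Schwarz inequality, every index set $A$ satisfies
$$\sum_{i\in A}\gamma_i\cdot\sum_{i\in A}\|r_i\|^{-2}\ge|A|^2/M .$$
Taking all indices gives $X\ge J^2\psi^2/M\ge\psi\Delta$.

Now let $q=\lfloor(J-1)/2\rfloor$. The sets $\{i\le q\}$ and $\{i\ge q\}$ each have at least $J/2$ elements, so
$$t\ge\sum_{l\le q}\|r_l\|^{-2}\cdot\sum_{i\ge q}\gamma_i\ge\frac{J^2}{4MX}\cdot\frac{J^2\psi^2}{4M}\ge\frac{\Delta^2}X .$$
Both inequalities in (3.2) follow from $X\le2\,\mathrm{pred}$. ∎

From here on, $Y_k,\psi_k,t_k,u_k,w_k$ denote these objects at iteration $k$. They enter the analysis only.

## 4 The radius mechanism

Put $a=\varepsilon/4$ and $b_0=a$. For $i\ge1$, define
$$\xi_i=\frac1{(i+99)(i+100)},\qquad a_i=b_{i-1}+50\xi_ia,\qquad b_i=a_i+50\xi_ia .$$
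Then $\xi_i<10^{-4}$ and $\sum_i\xi_i=1/100$, so every $a_i$ and $b_i$ lies in $[a,2a)$. Given a base radius $R$, define
$$R_i=8^{-i}R\quad(i\ge0),\qquad \Lambda_i=2^{-i}\xi_i^{-5}R\quad(i\ge1).$$

**Update R-cycle.** The iterations are grouped into cycles. The first has base radius $R=\Delta_0$. A cycle proceeds as follows.

1. Perform one iteration with radius $R$. If $d_k\ge aR/8$, end the cycle. Otherwise enter level $1$.
2. On entering level $i$, call the current iterate $x^\circ$ and set a marker $\hat x=x^\circ$. Perform iterations with radius $\Delta_k=\xi_i^4R_i$. After each one, with $x=x_{k+1}$, apply the first case that holds.
   - **(a)** If $d_k<a\Delta_k/8$, enter level $i+1$.
   - **(b)** If $f(\hat x)-f(x)\ge a_i\|x-\hat x\|$, set $\hat x=x$. If also $f(x^\circ)-f(x)\ge2a_iR_i/\xi_i$, go to Step 3. Otherwise stay at level $i$.
   - **(c)** If $\|x-\hat x\|\ge R_i$, enter level $i+1$.
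   - **(d)** Otherwise stay at level $i$.
3. Perform two iterations with radius $\Lambda_i$ and end the cycle.

A cycle of $N$ iterations is *productive* if it lowers $f$ by at least $NaR/8$. After an unproductive cycle, $R$ is halved. After a productive one, $R$ is doubled if at least half of all iterations so far belong to productive cycles, and is kept otherwise.

**How to read the rule.** A small gain in Step 1 reveals a point of small gradient within a distance of order $R$. Each level tries to reduce that distance by a factor of eight. If $f$ instead keeps falling faster than that small gradient allows, there is negative curvature, and Step 3 exploits it. A failure at a deeper level implies stronger curvature and a larger gain.

Turning a failure of convexity into progress is the idea of Carmon, Duchi, Hinder and Sidford [1], and Li and Lin [14] restart on the distance travelled. The marker moves as in the proof of Ekeland's principle [9]. The difficulty here is that the rule cannot choose any direction.

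**Every cycle is short.** A productive cycle has $aR/8\le F$, so the base radius never exceeds $\bar R=\max\{\Delta_0,64F/\varepsilon\}$. Define
$$I=\min\Bigl\{i\ge1:\ 8^{-i}\bar R\le\frac{(1-\eta)\varepsilon}{2M}\Bigr\},\qquad \bar N=\xi_I^{-6}.$$
Thus $\bar N\le(I+100)^{12}$ is polylogarithmic.

**Lemma 4.1 (The length of a cycle).** *A cycle that does not pass level $i$ has at most $\xi_i^{-6}$ iterations. No cycle passes level $I$.*

*Proof.* After any iteration of level $i$ other than its last,
$$f(x^\circ)-f(\hat x)<2a_iR_i/\xi_i,\qquad f(\hat x)-f(x)<a_iR_i .$$
Each such iteration lowers $f$ by at least $a\xi_i^4R_i/8$. The level therefore has at most $1+16(2+\xi_i)\xi_i^{-5}\le33\xi_i^{-5}$ iterations. The cycle has at most $3+33i\xi_i^{-5}\le\xi_i^{-6}$.

At level $I$ we have $\Delta_k\le(1-\eta)\|g_k\|/(2M)$. The first inner direction reaches the boundary, so $s_k=-\Delta_kg_k/\|g_k\|$. Both $\mathrm{pred}_k$ and $\mathrm{ared}_k$ are at least $\frac34\|g_k\|\Delta_k$, and they differ by at most $M\Delta_k^2\le(1-\eta)\mathrm{pred}_k$. The step is accepted and $d_k\ge3a\Delta_k>a_I\|s_k\|$. By induction, case (b) applies at every iteration of this level, so level $I+1$ is never entered. ∎

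## 5 Why a small base radius makes every cycle productive

### 5.1 The threshold on the base radius

With the convention $1/0=\infty$, put
$$S=\min\Bigl\{\Bigl(\frac\varepsilon{2L}\Bigr)^{\frac1{1+\nu}},\ \frac\varepsilon{2\delta},\ \frac{J^2\varepsilon}M\Bigr\},\qquad h=\frac\varepsilon S,\qquad G=\Bigl(\frac\varepsilon2\Bigr)^{\frac1{1+\theta}} .$$
By A2, $\|H_k-\nabla^2f(x_k+v)\|\le h$ whenever $\|v\|\le S$. For such $v$,
$$\|\nabla f(x_k+v)-\nabla m_k(v)\|\le h\|v\|,\qquad |f(x_k+v)-f(x_k)-m_k(v)|\le\tfrac12h\|v\|^2. \tag{5.1}$$
Let $\kappa=\sup_{i\ge1}2^{-i}\xi_i^{-6}=\frac12\xi_1^{-6}$, and define
$$R_*=\min\Bigl\{\frac{(1-\eta)S}{16\kappa},\ \frac{8G^2}{M\varepsilon\bar N}\Bigr\},\qquad \Gamma_i=\frac{\xi_i^{-6}aR}8 .$$

Call a cycle *complete* if every one of its iterates, including the one at which it ends, has gradient norm above $\varepsilon$. Throughout this section we consider a complete cycle with $R\le R_*$.

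For $1\le i\le I$ we have $\Lambda_i\le(1-\eta)\xi_iS/16$. Together with the definitions, this gives
$$h\Lambda_i\le\frac{(1-\eta)\xi_ia}4,\qquad hR_i\le\xi_i^6a,\qquad \Lambda_i\le\frac{J^2\xi_ia}{4M},\qquad \Gamma_i\le\frac{G^2}{4M}. \tag{5.2}$$
Every use of (5.1) below is over a distance of at most some $\Lambda_i\le S$.

**Lemma 5.1 (One iteration).** *Let $1\le i\le I$. If an iteration of the cycle has $\Delta_k\le\Lambda_i$, $\psi_k\ge\xi_ia$ and $d_k<\Gamma_i$, then its step is accepted and*
$$4d_k\ge\psi_k\Delta_k,\qquad 4t_kd_k\ge\Delta_k^2 .$$

*Proof.* By (5.1), Lemma 3.1(b) and (5.2),
$$|\mathrm{ared}_k-\mathrm{pred}_k|\le\tfrac12h\|s_k\|^2\le\frac{h\Lambda_i}{\psi_k}\,\mathrm{pred}_k\le\frac{1-\eta}4\,\mathrm{pred}_k .$$
So the step is accepted and $d_k\ge\mathrm{pred}_k/2$.

Suppose the exit is a residual exit. If $\|g_k\|\le G$, Lemma 3.2 gives $\|g_{k+1}\|\le\varepsilon/2+h\Lambda_i\le\varepsilon$, against completeness. If $\|g_k\|>G$, it gives $d_k\ge G^2/(4M)\ge\Gamma_i$, against the hypothesis.

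The exit is therefore one of the other two. Since $\Delta_k\le J^2\psi_k/(4M)$ by (5.2), the inequalities (3.2) apply. ∎

### 5.2 Entering a level certifies a nearby point of small gradient

Say that $x$ is *settled at level $i\ge0$* if there is a point $z$ with
$$\|z-x\|\le3R_i,\qquad\|\nabla f(z)\|\le b_i,\qquad f(z)\ge f(x)-aR_i. \tag{5.3}$$

**Lemma 5.2 (The certificate).** *If the cycle enters level $i+1$ at the iterate $x$, then $x$ is settled at level $i$.*

In case (c), the proof must turn an observed slope $a_i$ into a gradient bound $b_i$ that is barely larger. The factor two in Lemma 3.1(b) would compound over the levels. We avoid it by projecting out the directions of large curvature. In the remaining directions, the steps follow the gradient flow closely.

*Proof.* **Entry from Step 1 or case (a).** Here $x=x_{k+1}$, $\Delta_k\le R_i$ and $d_k<a\Delta_k/8$. Lemma 5.1, used with the index $\max\{i,1\}$, shows that $\psi_k<a/2$. Take $v\in Y_k$ attaining $\psi_k$ and set $z=x_k+v$. Then $\|z-x\|\le2\Delta_k$ and $\|\nabla f(z)\|\le a/2+h\Delta_k\le a$.

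Lemma 3.1(a) and (5.1) give
$$f(z)\ge f(x_k)-\mathrm{pred}_k-\tfrac12h\Delta_k^2 .$$
If the step is accepted, then $\mathrm{pred}_k\le d_k+\frac12h\Delta_k^2$. If it is rejected, then $(1-\eta)\mathrm{pred}_k\le\frac12h\Delta_k^2$. In both cases
$$f(z)\ge f(x)-\frac{h\Delta_k^2}{1-\eta}\ge f(x)-aR_i .$$

**Entry from case (c).** Write $\xi=\xi_i$, $\varrho=R_i$ and $\Delta=\xi^4\varrho$. Let $\hat x=x_{k_0}$, $x=x_{k_1}$ and $D=\|x-\hat x\|$. Then
$$\varrho\le D\le\varrho+\Delta,\qquad f(\hat x)-f(x)<a_iD. \tag{5.4}$$
In the rest of the proof, $k_0\le k<k_1$. Each such iteration has $\|x_k-\hat x\|<\varrho$ and $d_k\ge a\Delta/8$. Its step is therefore accepted, and $\mathrm{pred}_k\le d_k+\frac12h\Delta^2\le2d_k$.

*Freezing the model.* Let $H=H_{k_0}$ and $Q(y)=f(\hat x)+m_{k_0}(y-\hat x)$. On the ball of radius $2\varrho$ about $\hat x$, (5.1) and (5.2) give
$$\|\nabla f-\nabla Q\|\le2\xi^6a,\qquad|f-Q|\le2\xi^6a\varrho. \tag{5.5}$$
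Put $z_k=x_k+u_k$. By Lemma 3.1(a) and (5.1), $f(x_{k+1})-h\Delta^2\le f(z_k)\le f(x_k)+h\Delta^2$. With (5.1) and (5.5), we obtain
$$\|w_k-\nabla Q(z_k)\|\le3\xi^6a,\qquad f(x)-3\xi^6a\varrho\le Q(z_k)\le f(\hat x)+3\xi^6a\varrho. \tag{5.6}$$

Call $k$ *steep* if $\|w_k\|>a/\xi$, and *gentle* otherwise. Lemma 3.1(b) gives $\|w_k\|\|s_k\|\le4d_k$. By (5.4), the steep steps have total length at most $8\xi D$. In particular some index is gentle.

*Removing the large curvature.* Let $\sigma=a/(\xi^3\varrho)$, so that $\sigma\Delta=\xi a$. Let $P$ be the spectral projector of $H$ for $[-\sigma,\sigma]$, and let $P^\perp$ be the complementary projector. Inverting $H$ on the range of $P^\perp$, define
$$\pi(y)=y-H^{-1}P^\perp\nabla Q(y),\qquad\varphi=Q\circ\pi .$$
The map $\pi$ is affine with linear part $P$. We have $\nabla\varphi(y)=\nabla Q(\pi(y))=P\nabla Q(y)$, and this gradient is $\sigma$-Lipschitz. Also
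$$\|y-\pi(y)\|\le\frac{\|\nabla Q(y)\|}\sigma,\qquad|Q(y)-\varphi(y)|\le\frac{\|\nabla Q(y)\|^2}{2\sigma}.$$
For gentle $k$ we have $\|\nabla Q(z_k)\|\le2a/\xi$. At $y=z_k$, the two bounds are therefore at most $2\xi^2\varrho$ and $2\xi a\varrho$. Moving from $z_k$ to $x_k$ changes $y-\pi(y)$ by at most $\Delta$, and changes $\varphi$ by at most $2a\Delta/\xi+\frac12\sigma\Delta^2$. Hence, for gentle $k$,
$$\|x_k-\pi(x_k)\|\le3\xi^2\varrho,\qquad f(x)-3\xi a\varrho\le\varphi(x_k)\le f(\hat x)+3\xi a\varrho. \tag{5.7}$$
By (5.4), (5.5) and (5.7), the point $z=\pi(x_k)$ meets the first and third conditions of (5.3) for every gentle $k$. Suppose, for a contradiction, that it fails the second for every gentle $k$.

*The decrease of $\varphi$.* For any $k$ and any $y$ within $\Delta$ of $x_k$, (5.6) gives
$$\|\nabla\varphi(y)-Pw_k\|\le2\sigma\Delta+3\xi^6a\le3\xi a .$$
Since $Ps_k=-t_kPw_k$, integrating along the step gives
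$$\varphi(x_k)-\varphi(x_{k+1})\ge(\|Pw_k\|-3\xi a)\,\|Ps_k\| .$$
For gentle $k$, the supposition and (5.5) give $\|Pw_k\|\ge b_i-4\xi a$. The decrease is then at least $(b_i-7\xi a)\|Ps_k\|$. The steep steps together raise $\varphi$ by at most $3\xi a\cdot8\xi D\le\xi aD$.

Let $k'$ and $k''$ be the first and last gentle indices. Let $\Sigma$ be the sum of $\|Ps_k\|$ over the gentle $k$ with $k'\le k<k''$. By (5.7),
$$\|x_{k''}-x_{k'}\|\le\|P(x_{k''}-x_{k'})\|+6\xi^2\varrho .$$
Accounting for the steep steps and for $s_{k''}$, we get $D\le\Sigma+8\xi D+6\xi^2\varrho+\Delta$. Thus $\Sigma\ge(1-9\xi)D$. Using (5.4), (5.7) and $b_i<2a$,
$$(a_i+6\xi a)D>\varphi(x_{k'})-\varphi(x_{k''})\ge(b_i-7\xi a)(1-9\xi)D-\xi aD\ge(b_i-26\xi a)D .$$
This contradicts $b_i=a_i+50\xi a$. ∎

### 5.3 Reaching Step 3 certifies negative curvature

Suppose now that the cycle goes from level $i$ to Step 3 at the iterate $x_k$. Write
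$$\xi=\xi_i,\quad\varrho=R_i,\quad\Lambda=\Lambda_i,\quad\Gamma=\Gamma_i,\quad\mu=\xi^2a/\varrho .$$
Let $\Pi$ be the spectral projector of $H_k$ for $(-\infty,-\mu]$.

**Lemma 5.3 (The gradient sees the curvature).** *We have $\|\Pi g_k\|\ge30\xi a$.*

*Proof.* Summing the tests of case (b) shows that every marker of the level satisfies $f(x^\circ)-f(\hat x)\ge a_i\|\hat x-x^\circ\|$. The marker preceding $x_k$ did not trigger Step 3, so it lies within $2\varrho/\xi$ of $x^\circ$. It also lies within $2\varrho$ of $x_k$. Put
$$\ell=24\varrho+\max\{2\varrho/\xi,\ \|x_k-x^\circ\|\}.$$
Then $2\varrho/\xi\le\ell\le3\varrho/\xi$ and $f(x^\circ)-f(x_k)\ge a_i(\ell-24\varrho)$.

By Lemma 5.2, $x^\circ$ is settled at level $i-1$. Let $z$ be the point in (5.3), and set $v=z-x_k$. Since $R_{i-1}=8\varrho$, we have $\|v\|\le\ell$ and
$$f(z)-f(x_k)\ge a_i\ell-56a\varrho\ge(a_i-28\xi a)\ell .$$
Put $\bar g=\nabla m_k(v)$. As $h\ell\le\xi a$, (5.1) gives
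$$m_k(v)\ge(a_i-29\xi a)\ell,\qquad\|\bar g\|\le b_{i-1}+\xi a=a_i-49\xi a .$$

The identities $m_k(v)=\frac12(g_k+\bar g)^\top v=\bar g^\top v-\frac12v^\top H_kv$ hold separately on each eigenspace. Use the first on the range of $\Pi$. Use the second on its complement, where the eigenvalues exceed $-\mu$. This yields
$$m_k(v)\le\tfrac12\|\Pi g_k\|\,\ell+\|\bar g\|\,\ell+\tfrac12\mu\ell^2 .$$
Since $\mu\ell\le3\xi a$, we conclude that $\frac12\|\Pi g_k\|\ge20\xi a-\frac32\xi a$. ∎

### 5.4 Two long steps pay for the cycle

The first long step may reach the boundary before the solver meets any direction of negative curvature. In that case it still amplifies the negative component of the gradient, and the second step collects the gain.

**Lemma 5.4 (Two long steps).** *In the setting of Lemma 5.3, $\max\{d_k,d_{k+1}\}\ge\Gamma$.*

*Proof.* Suppose both decreases are below $\Gamma$. Lemma 3.1(c) gives $\psi_k\ge\|\Pi g_k\|\ge\xi a$. By Lemma 5.1, the step $s_k$ is accepted and $t_k\ge\Lambda^2/(4\Gamma)$.

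Write $H=H_k$ and $T=\mu H^{-1}\Pi$, so that $\|T\|\le1$. Let $e$ be a unit eigenvector with eigenvalue $\lambda\le-\mu$ and $e^\top g_k\ge0$. Lemma 3.1(c) gives
$$e^\top T\nabla m_k(s_k)=\mu\bigl(e^\top g_k/\lambda+e^\top s_k\bigr)\le-\mu t_k\,e^\top g_k .$$
Sum the squares over an orthonormal eigenbasis. Using $\Lambda^3/\varrho=\xi^{-15}R^2$ and $\xi^{-12}a^2R^2=64\Gamma^2$, we obtain
$$\|T\nabla m_k(s_k)\|\ge\mu t_k\|\Pi g_k\|\ge\frac{30\,\xi^3a^2\Lambda^2}{4\varrho\Gamma}=\frac{480\,\Gamma}\Lambda .$$
By (5.1),
$$\|Tg_{k+1}\|\ge480\,\Gamma/\Lambda-h\Lambda. \tag{5.8}$$

We now bound the same norm from above. Let $H'=H_{k+1}$ and $E=H'-H$. Both matrices are within $h$ of $\nabla^2f(x_{k+1})$, so $\|E\|\le2h$. Let $\Pi'$ be the spectral projector of $H'$ for $(0,\infty)$. Differentiating $\mathrm e^{\tau H}\Pi\Pi'\mathrm e^{-\tau H'}$ in $\tau$ gives
$$\Pi\Pi'=\int_0^\infty\mathrm e^{\tau H}\,\Pi E\Pi'\,\mathrm e^{-\tau H'}\,d\tau .$$
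Hence $\mu\|\Pi\Pi'\|\le\|E\|$, which is the bound of Davis and Kahan [8]. It follows that $TH'\Pi'=\mu\Pi\Pi'+TE\Pi'$ has norm at most $4h$.

Take $v\in Y_{k+1}$ attaining $\psi_{k+1}$, so that $\|v\|\le\Lambda$. The vector $g_{k+1}+H'\Pi'v$ agrees with $\nabla m_{k+1}(v)$ on the range of $\Pi'$, and with $g_{k+1}$ on its complement. By Lemma 3.1(c), its norm is at most $\psi_{k+1}$. Therefore
$$\|Tg_{k+1}\|\le\psi_{k+1}+4h\Lambda. \tag{5.9}$$

Finally, $\Gamma/\Lambda=2^ia/(8\xi)\ge a\ge h\Lambda$. So (5.8) and (5.9) give $\psi_{k+1}\ge4\Gamma/\Lambda\ge\xi a$. Lemma 5.1 at iteration $k+1$ then gives $d_{k+1}\ge\Gamma$, a contradiction. ∎

**Proposition 5.5 (A small base radius is never halved).** *Every complete cycle with $R\le R_*$ is productive.*

*Proof.* A cycle that ends in Step 1 is productive by definition. Any other cycle ends in Step 3 from some level $i\le I$, after at most $\xi_i^{-6}$ iterations, by Lemma 4.1. By Lemma 5.4 it lowers $f$ by at least $\Gamma_i=\xi_i^{-6}aR/8$. ∎

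## 6 The cost of a run

### 6.1 Proof of Theorem 2.1

Suppose that $\|g_k\|>\varepsilon$ for all $k<K$. The cycle containing iteration $K-1$ has at most $\bar N$ iterations. The earlier cycles are complete. Let $K_+$ and $K_-$ count the iterations in the productive and unproductive ones among them.

By Proposition 5.5, $R$ is halved only when it exceeds $R_*$. Once $R>R_*/2$, it therefore stays so. Until then every cycle is productive and doubles $R$, which accounts for at most $1+\log_2(\bar R/\Delta_0)$ cycles. Every later productive cycle lowers $f$ by at least $\varepsilon R_*/64$ per iteration on average. Hence
$$K_+\le\frac{64F}{\varepsilon R_*}+\bar N\Bigl(1+\log_2\frac{\bar R}{\Delta_0}\Bigr).$$

Up to the last doubling of $R$, unproductive cycles hold at most $K_+$ iterations, by the condition for doubling. After it, or throughout if there is none, $R$ does not increase. In that period each unproductive cycle halves a radius in $(R_*,\bar R]$. Writing $\log_2^+=\max\{0,\log_2\}$, we get
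$$K_-\le K_++\bar N\Bigl(1+\log_2^+\frac{\bar R}{R_*}\Bigr).$$
Since $K\le K_++K_-+\bar N$, the definition of $R_*$ gives
$$K\le\frac{2^{11}\kappa F}{(1-\eta)\,\varepsilon S}+\frac{16\bar NMF}{G^2}+\bar N\Bigl(4+2\log_2\frac{\bar R}{\Delta_0}+\log_2^+\frac{\bar R}{R_*}\Bigr). \tag{6.1}$$
Substituting $S$ and $G$ gives (2.1) with $C=2^{12}\kappa$. ∎

### 6.2 Three consequences

**Corollary 6.1 (Iterations and products together).** *Let $\delta=0$, $\nu=1$ and $\theta>\frac13$, and fix $\eta$. Put $J_\varepsilon=\lceil M^{1/2}(L\varepsilon)^{-1/4}\rceil$. As $\varepsilon\to0$, every limit $J\ge J_\varepsilon$ gives $O(F\sqrt L\,\varepsilon^{-3/2})$ iterations. The limit $J=J_\varepsilon$ also gives $O(FM^{1/2}L^{1/4}\varepsilon^{-7/4})$ Hessian-vector products.*

*Proof.* We have $M/J^2\le\sqrt{L\varepsilon}$ and $2/(1+\theta)<3/2$, so (2.1) gives the first bound. An iteration uses at most $J+1$ products, counting one for $\mathrm{pred}_k$. ∎

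The limit $J=\lceil\varepsilon^{-1/4}\rceil$ gives the same two exponents without knowledge of $L$ or $M$.

The tolerance can also be removed from the rule. In the *restarted* rule, a stage beginning at $x$ runs R-cycle afresh from $\Delta_0$ with the target $\|\nabla f(x)\|/2$. The next stage begins as soon as that target is met.

**Corollary 6.2 (No tolerance, and eventual inactivity).** *The restarted rule satisfies (2.1), with a larger absolute constant, for all $\varepsilon>0$ at once. Suppose further that $\delta=0$, $J\ge n$, and an infinite run converges to a point with positive definite Hessian. Then the trust-region constraint is eventually inactive, and $\|g_{k+1}\|=O(\|g_k\|^{1+\min\{\theta,\nu\}})$.*

*Proof.* The stages begun before $\|g_k\|\le\varepsilon$ have targets above $\varepsilon/2$, each at most half the one before. Summing (2.1) over them gives geometric series and logarithmically many additive terms.

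For the second assertion, there are infinitely many stages, so the limit is critical. Near it, $H_k\succeq\lambda\,\mathrm{Id}$ for some $\lambda>0$. A late stage begins with radius $\Delta_0$, and $m_k(s_k)\le0$ gives $\|s_k\|\le2\|g_k\|/\lambda<\Delta_0$. Since $J\ge n$, the exit is a residual exit. Then $\mathrm{pred}_k=\frac12s_k^\top H_ks_k\ge\frac\lambda2\|s_k\|^2$, so the step is accepted when $k$ is large. Moreover
$$\|g_{k+1}\|\le\|g_k\|^{1+\theta}+L\|s_k\|^{1+\nu}\le\|g_k\|/2 .$$
The next iteration therefore begins a new stage, and the argument repeats. ∎

**Corollary 6.3 (Any rule can be safeguarded).** *Fix $c>0$. After each cycle of $N$ iterations, allow up to $cN$ iterations with arbitrary positive radii, ignored by the bookkeeping of R-cycle. Then (2.1) holds with an extra factor $1+c$.*

*Proof.* The inserted iterations do not increase $f$, and the analysis of a cycle does not depend on its starting point. So (6.1) still bounds the number of iterations inside cycles. ∎

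The inserted radii may come from any of the eleven mechanisms of [20].

## 7 What is settled, and what this analysis cannot show

**The best order attainable by a radius rule is settled.** For small $\varepsilon$, the lower bound $\Omega(F\sqrt L\,\varepsilon^{-3/2})$ of [2] holds on functions with bounded Hessian [11, Corollary 4.3]. Each trust-region iteration queries one new point, so the bound applies to every deterministic radius rule. Corollary 6.1 attains it. Its product count has the order that Li and Lin [14] attain with gradients, and that Zhou [25] proves optimal for deterministic first-order methods.

**The rule is not a conventional one.** It can contract after a step with $\rho_k=1$, and it reads more than the ratios. It thus lies outside both classes studied in [11]. It needs the objective values and one stored iterate, but no additional evaluation and nothing from inside the solver.

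**The constants are not practical.** They were chosen to keep the proof short. The constant $C$ is of order $10^{27}$, and the radius at level $1$ is about $10^{-17}R$. No claim is made about floating-point behaviour, and no experiment is reported.

**The guarantee is first-order and depends on the forcing term.** The solver cannot see curvature orthogonal to its Krylov space, so second-order points require something more, such as the randomisation of [12]. For $\theta\le\frac13$ the theorem remains valid, but its last term is no longer of lower order when $\nu=1$. We do not know whether the term $M/J^2$ in (2.1) is the best a radius rule can achieve for small $J$.

## 8 Conclusion

The worst-case gap between the Steihaug–Toint method and cubic regularisation can be closed by the radius alone. A truncated step that gains little has passed near a point of small gradient. A suitable sequence of radii either reaches such a point or finds enough negative curvature to pay for the search. Whether a rule with moderate constants can do the same remains open.
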